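# A Short Convergence Proof for Stochastic Flows on the Orthogonal Group

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Choromanski et al. (2020) for stochastic optimization on the orthogonal group, with the same hypotheses and the same constant. A one-line identity shows that this constant is a Lipschitz constant of the map $X\mapsto\nabla F(X)X^\top$. The theorem then follows from one integral and a telescoping sum, with no matrix decomposition or second derivative. The argument also covers Stiefel manifolds, and a small refinement gives the optimal leading term of the constant.

## 1. Introduction and Related Work

Orthogonality constraints are a common way to stabilize the training of recurrent and convolutional networks (Arjovsky et al., 2016; Bansal et al., 2018). They lead to maximizing a function $F$ over the *orthogonal group* $\mathcal O(d)=\{X\in\mathbb R^{d\times d}:X^\top X=I\}$ or the *Stiefel manifold* $\mathcal{ST}(d,k)=\{X\in\mathbb R^{d\times k}:X^\top X=I\}$. An exact gradient step on $\mathcal O(d)$ exponentiates a dense skew-symmetric matrix. Choromanski et al. (2020) exponentiate a sparse unbiased estimate instead. Their main guarantee, Theorem 5.1, is a convergence rate for any unbiased estimate with bounded second moment.

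Such rates follow the scheme of Ghadimi & Lan (2013): bound the progress of one step, take expectations and sum. The work lies in the one-step bound, because the theorem assumes that $\nabla F$ is Lipschitz only on the nonconvex set $\mathcal O(d)$. Earlier analyses obtain this bound in three ways:

- **By estimating the update curve.** Choromanski et al. expand the increment of $\frac{d}{dt}F(e^{tA}X)$. They control the resulting terms using the block-diagonal normal form of a skew-symmetric matrix and a trigonometric inequality on each block. Li & Feng (2026, Lemma D.2) use a similar expansion for a particular objective, supported by separate estimates for Cayley curves.
- **By assuming smoothness off the manifold.** Boumal et al. (2019, Lemma 4) need a Lipschitz gradient on the convex hull, and Chen et al. (2021, Lemma 2.4) need one in the ambient space. Han et al. (2025, Lemma 5.2) need a bounded ambient Hessian. These hypotheses are stronger: adding $\lambda\|X^\top X-I\|^2$ to $F$ makes their constants arbitrarily large without changing $F$ or $\nabla F$ on $\mathcal O(d)$.
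- **By assuming intrinsic smoothness.** Shalit & Chechik (2013) assume Lipschitz derivatives along Givens rotations. Kong & Tao (2024, Definition 4) assume that the gradient, translated to the Lie algebra, is Lipschitz. In our setting such a property has to be proved, with an explicit constant.

We take the viewpoint of Kong & Tao and work with $\nabla F(X)X^\top$, the *relative gradient* of Cardoso & Laheld (1996); see also Ablin & Peyré (2022). We keep the standard telescoping scheme, and from Choromanski et al. we keep the idea of comparing $\nabla F$ with its value at $I$. The simplification comes from making the Lipschitz estimate once, for two arbitrary orthogonal matrices, before any exponential appears.

This note contributes:

1. **A Short Proof:** We prove the full theorem in three displayed formulas, using only calculus and elementary properties of the Frobenius norm (Theorem 3.1).
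2. **Two By-products:** The same argument applies to $\mathcal{ST}(d,k)$ and leads to an asymptotically optimal constant (Sec. 3.1). The main proof depends on neither.

The proofs are in the Appendix. The main one, in Sec. 5.1, uses only the notation of Sec. 2.

## 2. The Geometry of the Relative Gradient

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|\cdot\|$ for the associated Frobenius norm. This norm is submultiplicative and is unchanged under multiplication by an orthogonal matrix. Every $X\in\mathcal O(d)$ has $\|X\|=\sqrt d$.

Let $\mathrm{Sk}(d)$ be the space of skew-symmetric matrices. For $A\in\mathrm{Sk}(d)$ the matrix $e^{tA}$ is orthogonal, since its transpose is $e^{-tA}$.

**Definition 2.1 (relative and Riemannian gradients).** For $F$ differentiable at $X$, put
$$
G(X)=\nabla F(X),\qquad H(X)=G(X)X^\top,\qquad \Omega(X)=H(X)-H(X)^\top .
$$
We call $H(X)$ the relative gradient. The Riemannian gradient, normalized as in Choromanski et al. (2020), is $\nabla_{\mathcal O}F(X)=\Omega(X)X$.

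The map $H$ is useful because $\langle G(X),AX\rangle=\langle H(X),A\rangle$. Along a step $e^{tA}X$, both arguments on the left vary, while on the right $A$ stays fixed. The step can therefore be analyzed like a straight Euclidean step.

## 3. Convergence Results

**Theorem 3.1 (Choromanski et al., 2020, Theorem 5.1).** *Let $F:\mathbb R^{d\times d}\to\mathbb R$ be differentiable at every point of $\mathcal O(d)$, with*
$$
\|\nabla F(M)-\nabla F(N)\|\le L\|M-N\|\qquad\text{for all } M,N\in\mathcal O(d).
\tag{1}
$$
*Fix $X_0\in\mathcal O(d)$ and step sizes $\eta_i>0$, and let $X_{i+1}=\exp(\eta_i\widehat\Omega_i)X_i$. Here $\widehat\Omega_i\in\mathrm{Sk}(d)$ is random, with $\mathbb E[\widehat\Omega_i\mid X_i]=\Omega(X_i)$ and $\mathbb E\|\widehat\Omega_i\|^2\le\sigma^2$. Put*
$$
F^*=\sup_{\mathcal O(d)}F,\qquad K=(2\sqrt d+1)L+\|\nabla F(I)\| .
$$
*Then for every $T\ge0$,*
$$
\min_{0\le i\le T}\mathbb E\|\nabla_{\mathcal O}F(X_i)\|^2
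\le 2\,\frac{F^*-F(X_0)}{\sum_{i=0}^T\eta_i}
+K\sigma^2\,\frac{\sum_{i=0}^T\eta_i^2}{\sum_{i=0}^T\eta_i}.
\tag{2}
$$

The original statement asks that $\sigma^2$ bound the second moment of the estimator at every point of $\mathcal O(d)$. That implies the moment condition above.

### 3.1. Extensions

**Stiefel manifolds:** Choromanski et al. remark that an analogous result holds on $\mathcal{ST}(d,k)$. Our proof gives the following explicit form.

**Theorem 3.2.** *Theorem 3.1 holds for $F:\mathbb R^{d\times k}\to\mathbb R$ with $\mathcal{ST}(d,k)$ in place of $\mathcal O(d)$, Riemannian gradient $\Omega(X)X$, and $K=(2\sqrt k+1)L+\|\nabla F(E)\|$ for any fixed $E\in\mathcal{ST}(d,k)$.*

**Dependence on the dimension:** The factor $2\sqrt d$ can be lowered to $\sqrt{2d}$, and asymptotically no further.

**Theorem 3.3.** *In Theorem 3.1, $K$ can be replaced by*
$$
K'=(\sqrt{2d}+1)L+\|\nabla F(I)\|/\sqrt2 .
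$$
*For every $d\ge3$ there is an $F$ with $L=1$ and $K'=\sqrt{2d}+2$ for which $K$ cannot be replaced by any number smaller than $\sqrt{2d-4}$.*

## 4. Conclusion

The constant in the theorem of Choromanski et al. is a Lipschitz constant of the relative gradient. Once this is known, the Euclidean analysis of stochastic gradient ascent applies directly. The only geometric estimate needed for a step is that a chord is no longer than its arc.

## 5. APPENDIX: A Short Convergence Proof for Stochastic Flows on the Orthogonal Group

### 5.1. Proof of Theorem 3.1

**The map $H$ is $K$-Lipschitz.** For $M,N\in\mathcal O(d)$,
$$
H(M)-H(N)=\big(G(M)-G(N)\big)M^\top+\big(G(N)-G(I)\big)(M-N)^\top+G(I)(M-N)^\top .
\tag{3}
$$
By (1) and $\|N-I\|\le2\sqrt d$, the three terms have norms at most $\|M-N\|$ times $L$, $2\sqrt d\,L$ and $\|G(I)\|$, respectively. These factors add up to $K$.

**One step.** Let $X\in\mathcal O(d)$, $A\in\mathrm{Sk}(d)$ and $\eta>0$. The curve $\gamma(t)=e^{tA}X$ stays in $\mathcal O(d)$ and has speed $\|A\gamma(t)\|=\|A\|$, so $\|\gamma(t)-X\|\le t\|A\|$ for $t\ge0$. By the chain rule, $(F\circ\gamma)'=\langle G(\gamma),A\gamma\rangle=\langle H(\gamma),A\rangle$. Since $H$ is $K$-Lipschitz, this derivative is continuous and, by Cauchy–Schwarz, at least $\langle H(X),A\rangle-Kt\|A\|^2$. Hence
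$$
F(e^{\eta A}X)-F(X)=\int_0^\eta\langle H(\gamma(t)),A\rangle\,dt\ \ge\ \eta\langle H(X),A\rangle-\tfrac12K\eta^2\|A\|^2 .
\tag{4}
$$

**Summation.** Apply (4) with $X=X_i$, $A=\widehat\Omega_i$ and $\eta=\eta_i$. All terms are integrable, because $\mathbb E\|\widehat\Omega_i\|^2\le\sigma^2$ and $F,H$ are continuous on the compact set $\mathcal O(d)$. Write $H_i=H(X_i)$. Given $X_i$, the inner product has mean $\langle H_i,H_i-H_i^\top\rangle=\frac12\|H_i-H_i^\top\|^2=\frac12\|\nabla_{\mathcal O}F(X_i)\|^2$. Taking expectations and summing over $i$ gives
$$
\sum_{i=0}^T\eta_i\,\mathbb E\|\nabla_{\mathcal O}F(X_i)\|^2\ \le\ 2\big(\mathbb EF(X_{T+1})-F(X_0)\big)+K\sigma^2\sum_{i=0}^T\eta_i^2 .
\tag{5}
$$
Since $F(X_{T+1})\le F^*$ and a minimum is at most a weighted average, dividing by $\sum_{i=0}^T\eta_i$ proves (2). $\qquad\square$

### 5.2. Proof of Theorem 3.2

For $M\in\mathcal{ST}(d,k)$, $B\in\mathbb R^{d\times k}$ and $A\in\mathbb R^{d\times d}$ we have
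$$
\|M\|=\sqrt k,\qquad \|BM^\top\|=\|B\|,\qquad \|AM\|\le\|A\| .
$$
By the first two facts, (3) with $E$ in place of $I$ shows that $H$ is $K$-Lipschitz. The curve $\gamma$ stays in $\mathcal{ST}(d,k)$ and, by the third fact, has speed at most $\|A\|$. So (4) holds, and summation gives (5) with $\|\Omega(X_i)\|^2$ on the left. Finally, $\|\Omega(X_i)X_i\|\le\|\Omega(X_i)\|$. $\qquad\square$

### 5.3. Proof of Theorem 3.3

**Upper bound.** Every $A\in\mathrm{Sk}(d)$ has operator norm $\|A\|_{\rm op}\le\|A\|/\sqrt2$. To see this, let $x$ be a unit vector with $Ax\ne0$ and put $y=Ax/|Ax|$. Then $x,y$ are orthonormal, so
$$
\|A\|^2\ge(y^\top Ax)^2+(x^\top Ay)^2=2|Ax|^2 .
$$
Measuring the speed of $\gamma$ in the operator norm now gives $\|\gamma(t)-X\|_{\rm op}\le t\|A\|/\sqrt2$. Take $M=\gamma(t)$ and $N=X$ in (3), and bound the last two terms using $\|BC^\top\|\le\|B\|\,\|C\|_{\rm op}$. This gives $\|H(\gamma(t))-H(X)\|\le K't\|A\|$, so (4) and (5) hold with $K'$.

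**Lower bound.** Consider the orthonormal pair
$$
U=\frac{\operatorname{diag}(1,1,0,\dots,0)}{\sqrt2},\qquad V=\frac{\operatorname{diag}(0,0,1,\dots,1)}{\sqrt{d-2}},
$$
and let $F(X)=\langle U,X\rangle\langle V,I-X\rangle$. Then
$$
G(X)=\langle V,I-X\rangle U-\langle U,X\rangle V .
$$
Bessel's inequality gives (1) with $L=1$. Also $\|G(I)\|=\sqrt2$, so $K'=\sqrt{2d}+2$.

Put $c=\sqrt{2d-4}$, $J=e_2e_1^\top-e_1e_2^\top$ and $Y_\theta=e^{\theta J}\operatorname{diag}(1,1,-1,\dots,-1)$. The matrix $G(Y_\theta)$ is diagonal with upper-left block $cI_2$, and therefore
$$
\Omega(Y_\theta)=-2c\sin\theta\,J .
$$

Fix $\sigma\ge\max_{\mathcal O(d)}\|\Omega\|$. At any point, let $\widehat\Omega=\Omega/p$ with probability $p=\|\Omega\|^2/\sigma^2$, and $\widehat\Omega=0$ otherwise. This estimator is unbiased and has second moment at most $\sigma^2$ everywhere on $\mathcal O(d)$.

For $\theta\in(0,\pi)$, the probability $p$ takes the same positive value at $Y_\theta$ and $Y_{-\theta}$. Start from $X_0=Y_\theta$ with the constant step $\eta=p\theta/(c\sin\theta)$. Each step either stays put or exchanges $Y_\theta$ and $Y_{-\theta}$, so $\|\nabla_{\mathcal O}F(X_i)\|^2=p\sigma^2$ for all $i$.

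If (2) holds with $C$ in place of $K$, letting $T\to\infty$ gives $p\sigma^2\le C\sigma^2\eta$, that is, $C\ge c\sin\theta/\theta$. Letting $\theta\to0$ gives $C\ge\sqrt{2d-4}$. $\qquad\square$
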